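# Viral vs. Effective with Many Messages: Influence Maximization under Complement-Free Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In utility based influence maximization, a campaign seeds several messages in a social network, and each user yields a utility that depends on the set of messages she receives. Sabato, Azaria and Hazon gave a constant factor approximation for two messages, assuming that the two together are worth at least as much as either one and at most their sum. We study $k$ messages under the corresponding assumption that utilities are monotone and subadditive. Utilities are given explicitly, as tables.

Suppose that all users have the same utility and that the messages are ordered by virality, meaning that one ordering of their transmission probabilities holds on every edge. For this case we give a randomized polynomial time $O(\log^2 k\,\log^* k)$-approximation. We also show that, for every large fixed $k$, approximation within $\Omega((\log k/\log\log k)^2)$ is NP-hard.

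Both assumptions are needed. Without them we obtain a factor of $O(\sqrt k)$. If utilities may differ between users, a factor of $\Omega(\sqrt{k/\log k})$ is NP-hard. If only the ordering is dropped, a factor of $\Omega((k/\log k)^{1/3})$ is NP-hard, and so is $\Omega(\sqrt k/\log^2k)$ under the Unique Games Conjecture.

## KEYWORDS

Influence maximization, Social networks, Subadditive utilities, Hardness of approximation

## 1 INTRODUCTION

A campaign on a social network relies on users to pass its content on. The Influence Maximization (IM) problem asks which users to contact first so that a message reaches as many people as possible [14]. Reach is not the only concern, however. A humorous advertisement may travel far and persuade few, while a harsh one may do the opposite.

Sabato, Azaria and Hazon [20] captured this trade-off in the Utility Based Influence Maximization (UBIM) problem. Two messages spread independently from disjoint seed sets, and a user yields $u_1$, $u_2$ or $u_{1,2}$ according to what she receives. They showed that the greedy algorithm obtains half of the optimum when $\max(u_1,u_2)\le u_{1,2}\le u_1+u_2$.

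Campaigns usually have more than two messages. Applied to sets of messages, the same condition says that the utility is *complement-free*, that is, monotone and subadditive. For two messages this implies submodularity, but for three or more it does not. For example, an anti-smoking campaign may run one series of advertisements on health and another on cost, with each user responding to the series she has seen more of. After one health advertisement, the first cost advertisement adds nothing and the second one does. The analysis of the greedy algorithm fails for such utilities.

We ask how well UBIM can be approximated with $k$ messages and complement-free utilities. The answer depends on two features of the setting of [20]. The first is that all users share one utility, an assumption whose removal is proposed there as future work. The second is that one message is more viral than the other. This motivates the model and holds on every edge in the experiments of [20], but the analysis there does not use it. We show that the two features together allow a polylogarithmic factor, and that neither does so alone.

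Our contributions are as follows. The algorithms are randomized, and run in time polynomial in the size of the network and of the utility tables. The lower bounds hold for every sufficiently large fixed $k$.

- For a common utility and messages ordered by virality, we give an $O(\log^2k\,\log^*k)$-approximation (Theorem 5.2).
- We show that the exponent 2 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when all messages are equally viral (Theorem 6.3).
- We show that dropping either feature makes the factor polynomial in $k$. It is $k^{1/2\pm o(1)}$ in both cases, although for a common utility the matching lower bound assumes the Unique Games Conjecture (UGC).

| Utilities | Messages | Approximation | NP-hardness |
|---|---|---|---|
| common | ordered | $O(\log^2k\,\log^*k)$ | $\Omega((\log k/\log\log k)^2)$ |
| user-dependent | ordered or arbitrary | $O(\sqrt k)$ | $\Omega(\sqrt{k/\log k})$ |
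| common | arbitrary | $O(\sqrt k)$ | $\Omega((k/\log k)^{1/3})$, and $\Omega(\sqrt k/\log^2k)$ under UGC |

## 2 RELATED WORK

Kempe et al. [14] showed that the spread of one message is submodular. Ohsaka and Yoshida [19] treated several messages through $k$-submodular functions, and the analysis of [20] builds on their result. When utilities are monotone and submodular, UBIM is a case of submodular maximization over a matroid. Greedy then gives a factor of 2 [12], and continuous greedy gives $e/(e-1)+\varepsilon$ [8].

Several works study multi-message objectives that are not submodular. Banerjee et al. [4] consider complementary items in a different diffusion model. Garimella et al. [13] and Becker et al. [6] count users whose exposure to opposing campaigns is balanced. These objectives reward combinations of messages beyond the sum of their parts, which we exclude.

Complement-free utilities are standard in combinatorial auctions, where Feige [11] obtained a factor of 2 for welfare maximization with demand queries. Every such function is within a factor $O(\sqrt k\log k)$ of the square root of an additive function [2, 3]. Running greedy on this substitute gives an $O(\sqrt k\log k)$-approximation for our problem. We know of no better earlier bound, with or without the two assumptions. Agrawal et al. [1] showed that the function counting the largest intersection with a block of a partition has a correlation gap close to $\sqrt k$. We use their function in Theorems 6.4 and 6.7.

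Our main reduction follows the one of Feige [10] for maximum coverage and its extension to concave coverage by Barman et al. [5]. We start from Khot's smooth Label Cover [15], because a seed may carry any message. Our reduction from Unique Games adapts the long code tests of Khot et al. [17] and Manurangsi et al. [18].

## 3 PRELIMINARIES

Logarithms are to base 2, $\log^*$ is the iterated logarithm, and $[k]=\{1,\dots,k\}$. We often use that $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

### 3.1 The independent cascade model

The network is a directed graph $G=(V,E)$ with $n$ nodes. Every edge $e$ is *live* independently with probability $p^e$. A node receives the message if it can be reached from a seed along live edges [14]. Equivalently, $v$ receives the message if a seed lies in its *reverse reachable set*, the set of nodes that have a live path to $v$ [7]. This set includes $v$.

### 3.2 Complement-free set functions

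**Definition 3.1.** A function $u:2^{[k]}\to\mathbb R_{\ge0}$ is *complement-free* if $u(\emptyset)=0$ and, for all $A,A'\subseteq[k]$,
$$\max\{u(A),u(A')\}\le u(A\cup A')\le u(A)+u(A').$$

The function $A\mapsto d\cdot\min\{r,|A\cap W|\}$ is complement-free for $d,r\ge0$, and so is any maximum of complement-free functions.

For $a\in[0,1]^k$ let $U(a)=\mathbb E\,u(A)$, where $A$ contains each $i$ independently with probability $a_i$. The function $U$ is monotone, and
$$a\le a'+a''\quad\Longrightarrow\quad U(a)\le U(a')+U(a''). \tag{1}$$
Indeed, the three random sets can be coupled, independently in each coordinate, so that $A\subseteq A'\cup A''$.

### 3.3 Two probabilistic inequalities

**Lemma 3.2.** *Let $K$ be a sum of indicators whose pairwise covariances are at most zero, and let $r\ge1$. Then $\mathbb E\min\{K,r\}\ge\frac13\min\{\mathbb EK,r\}$.*

*Proof.* Let $\mu=\mathbb EK$, so that $\mathbb EK^2\le\mu^2+\mu$. Since $K^2\le\min\{K,r\}(K+K^2/r)$, the Cauchy–Schwarz inequality gives $\mu^2\le\mathbb E\min\{K,r\}\cdot(2\mu+\mu^2/r)$. Finally, $\mu/(2+\mu/r)\ge\frac13\min\{\mu,r\}$. □

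Call a random variable $K$ *$\nu$-light* if $\mathbb E\,2^K\le4^\nu$. A sum of independent indicators with mean at most $\nu$ is $\nu$-light. If $A$ is fixed and $W\subseteq[k]$ is a uniformly random set of a given size, then $|A\cap W|$ is $(|A||W|/k)$-light, because
$$\mathbb E\,2^{|A\cap W|}=\sum_{T\subseteq A}\Pr[T\subseteq W]\le(1+|W|/k)^{|A|}.$$
The parameters add when independent light variables are summed.

**Lemma 3.3.** *Let $K_i$ be $\nu_i$-light for $i\in[M]$. Then $\Pr[K_i>2\nu_i+x]\le2^{-x}$, and $\mathbb E\max_i(K_i-2\nu_i)^+\le\log(M+1)$.*

*Proof.* The first claim is Markov's inequality. The second follows from Jensen's inequality and $2^{\max_i(K_i-2\nu_i)^+}\le1+\sum_i2^{K_i-2\nu_i}$. □

## 4 OUR MODEL

There are $k\ge2$ messages. Message $i$ has edge probabilities $p_i^e$, and the live edges of different messages are independent. Let $R_{v,i}$ be the reverse reachable set of $v$ for message $i$.

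A *seeding* is a tuple $S=(S_1,\dots,S_k)$ of pairwise disjoint sets of nodes, and its size is $|S|=\sum_i|S_i|$. User $v$ receives the set $A_v=\{i:R_{v,i}\cap S_i\ne\emptyset\}$. She has a complement-free utility $u_v$, given by its table of $2^k$ values. The total utility is
$$\sigma(S)=\sum_{v\in V}\mathbb E\,u_v(A_v).$$

**Definition 4.1 ($k$-UBIM).** Given a budget $1\le B\le n$, find a seeding of size at most $B$ that maximizes $\sigma$. The utility is *common* if all $u_v$ equal one function $u$. The messages are *ordered* if $p_1^e\le\dots\le p_k^e$ on every edge $e$.

For $k=2$ and a common utility, this is the problem analyzed in [20]. Let $\mathrm{OPT}$ denote the optimal value. A *$\rho$-approximation* is a polynomial time algorithm that, with probability at least $2/3$, returns a feasible seeding of value at least $\mathrm{OPT}/\rho$.

Seeding $v$ with $i$ shows that $u_v(\{i\})\le\mathrm{OPT}$. Hence every outcome of the diffusion has total utility at most $nk\cdot\mathrm{OPT}$. Polynomially many simulations therefore estimate $\sigma(S)$ to within any inverse polynomial fraction of $\mathrm{OPT}$.

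Subadditivity also means that it is enough to meet the budget in expectation.

**Lemma 4.2.** *Let $\rho$ be polynomially bounded. Suppose that we can sample, in polynomial time, a seeding $S$ with $\mathbb E|S|\le B$ and $\mathbb E\,\sigma(S)\ge\mathrm{OPT}/\rho$. Then there is an $80\rho$-approximation.*

*Proof.* Draw $T=\lceil40nk\rho\rceil$ independent seedings. Their values lie in $[0,nk\cdot\mathrm{OPT}]$, so by Chebyshev's inequality they sum to at least $T\cdot\mathrm{OPT}/(2\rho)$ with probability at least $0.9$.

Split each seeding into at most $1+|S|/B$ feasible parts. By subadditivity, this does not decrease the total value. By Markov's inequality, there are at most $20T$ parts with probability at least $0.9$. If both events occur, some part has value at least $\mathrm{OPT}/(40\rho)$. We estimate the values of all parts to within $\mathrm{OPT}/(160\rho)$, with total failure probability at most $0.1$, and return the best. □

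## 5 ALGORITHMS

### 5.1 The direct rounding approach

We begin with an algorithm that needs neither assumption.

**Theorem 5.1.** *There is an $O(\sqrt k)$-approximation for $k$-UBIM.*

*Proof.* Let $\rho=\lceil\sqrt k\rceil$. Draw polynomially many outcomes $\omega$ of the live edges, and let $\tilde\sigma$ be the average total utility over them. By Hoeffding's inequality and a union bound over the $(k+1)^n$ seedings, with probability at least $1/2$ we have $|\tilde\sigma-\sigma|\le\mathrm{OPT}/(20\rho)$ on every seeding. Assume this from now on.

Consider the following linear program. It has variables $x_{s,i}\ge0$ with $\sum_ix_{s,i}\le1$ for every node $s$, and $\sum_{s,i}x_{s,i}\le B$. For every pair $(v,\omega)$ it chooses a distribution of a set $T\subseteq[k]$, subject to
$$\Pr[i\in T]\le\mu_i:=\sum_{s\in R_{v,i}(\omega)}x_{s,i}\qquad(i\in[k]).$$
It maximizes the average over $\omega$ of $\sum_v\mathbb E\,u_v(T)$. Every feasible seeding gives a solution, so the optimum is at least $0.95\,\mathrm{OPT}$.

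Given an optimal solution, let each node $s$ independently choose at most one message, choosing $i$ with probability $x_{s,i}$. Fix $(v,\omega)$ and let $A$ be the set that $v$ receives. For $I\subseteq[k]$ and $\mu(I)=\sum_{i\in I}\mu_i$ we have $\Pr[A\cap I=\emptyset]\le e^{-\mu(I)}$.

Let $A'$ be the union of $\rho$ independent copies of $A$, independent of $T$. Since $u_v(T)\le u_v(A')+\sum_{i\in T\setminus A'}u_v(\{i\})$,
$$\mathbb E\,u_v(T)\le\rho\,\mathbb E\,u_v(A)+\sum_iu_v(\{i\})\,\mu_ie^{-\rho\mu_i}.$$
For $\theta\ge0$ let $I=\{i:u_v(\{i\})>\theta\}$. Then
$$\sum_{i\in I}\mu_ie^{-\rho\mu_i}\le\min\{\mu(I),k/\rho\}\le\rho\min\{1,\mu(I)\}\le2\rho\Pr[u_v(A)>\theta].$$
Integrating over $\theta$ gives $\mathbb E\,u_v(T)\le3\rho\,\mathbb E\,u_v(A)$. The rounded seeding thus has $\mathbb E\,\sigma\ge\mathrm{OPT}/(4\rho)$ whenever the sample is accurate. Its expected size is always at most $B$, so Lemma 4.2 applies. □

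### 5.2 The menu approach

Independent rounding loses a polynomial factor because a user may need several particular messages together. We now avoid this loss by restricting the campaign to a few *menus*. A menu is a set of messages whose random subsets are valuable, so that it suffices to control how many of them arrive. The common utility makes the same menus suitable for all users. The ordering lets us replace a message by a more viral one from a menu without losing reach.

**Theorem 5.2.** *There is an $O(\log^2k\,\log^*k)$-approximation for $k$-UBIM with a common utility and ordered messages.*

We use the ordering in the following form. If $i\le j$, then deleting live edges of message $j$ at random produces a subset of $R_{v,j}$ that is distributed as $R_{v,i}$.

**Menus.** A *scale* is a pair $(p,N)$ of powers of two with $2^{-\lceil\log k\rceil}\le p\le1$ and $1\le N\le k$. There are $O(\log^2k)$ scales. Define
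$$h_{p,N}(i)=\max\{U(p\mathbf 1_W):\ W\subseteq\{i,\dots,k\},\ |W|\le N\}.$$
This is nonincreasing in $i$, and $h_{p,N}\le2h_{p,N/2}$ by (1). All these values can be computed in time $3^k\,\mathrm{poly}(k)$, which is polynomial in the size of the table.

Fix a scale and write $h=h_{p,N}$. The *level* of a message $i$ with $h(i)>0$ is $\lfloor\log h(i)\rfloor$. For each level $m$ that occurs, let $\tau_m$ be the largest message of that level.

Take a set attaining $h(\tau_m)$, and delete from it the messages $i$ with $h(i)<2^{m-1}$. If the deleted set $W'$ is nonempty, then $U(p\mathbf 1_{W'})\le h(\min W')<2^{m-1}$. By (1), the remaining set $W_m$ satisfies
$$W_m\subseteq\{\tau_m,\dots,k\},\qquad U(p\mathbf 1_{W_m})\ge2^{m-1}. \tag{2}$$
Its messages have level $m$ or $m-1$, so $W_m$ and $W_{m'}$ are disjoint when $|m-m'|\ge2$.

*Menu $m$* consists of $N$ slots. Each message of $W_m$ occupies one slot, and the other slots are blank. Given disjoint sets of nodes $X_m$, one for each level, the *menu seeding* lets every node of $X_m$ independently pick a uniform slot of menu $m$. The node is seeded with the message in that slot, if there is one.

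Let $\hat R_{v,m}$ be the union of $1/p$ independent copies of $R_{v,\tau_m}$, and define
$$f_{v,m}(X)=\mathbb E\min\{1,|\hat R_{v,m}\cap X|/N\}.$$
We first show that these functions give a lower bound on the utility.

**Lemma 5.3.** *Let $v$ be a user, and let $\mathcal C$ be a set of levels in which any two differ by at least $\log k+1$. Under the menu seeding,*
$$\mathbb E\,u(A_v)\ge\frac1{96}\sum_{m\in\mathcal C}2^mf_{v,m}(X_m).$$

*Proof.* To every slot of every menu $m\in\mathcal C$ attach a set distributed as $R_{v,\tau_m}$. If the slot holds message $j$, take this set inside $R_{v,j}$, which is possible since $j\ge\tau_m$. If the slot is blank, draw a fresh set. These menus are disjoint, so all attached sets are independent.

Call a slot of menu $m$ *hit* if its set contains a node of $X_m$ that picked it. User $v$ receives the messages of all hit slots. Let $K_m$ be the number of hit slots in menu $m$, and let $\bar u_m(K)$ be the expected utility of the messages in $K$ uniformly chosen distinct slots of that menu. Given all the counts, the hit slots of each menu form a uniform subset, by symmetry. Hence
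$$\mathbb E\,u(A_v)\ge\mathbb E\max_{m\in\mathcal C}\bar u_m(K_m).$$

The function $\bar u_m$ is monotone. Splitting a random set into random parts shows that $\bar u_m(K)\le\lceil K/K'\rceil\,\bar u_m(K')$ for $K'\ge1$. Let $r=\max\{1,pN\}$, which is an integer, and let $Z$ be binomial with parameters $N$ and $p$. By (2),
$$2^{m-1}\le\mathbb E\,\bar u_m(Z)\le\mathbb E\lceil Z/r\rceil\cdot\bar u_m(r)\le\frac{2pN}{r}\,\bar u_m(r).$$
It follows that
$$\bar u_m(K)\ge\frac{\min\{K,r\}}{2r}\,\bar u_m(r)\ge\frac{2^m\min\{K,r\}}{8pN}.$$

Consider the numbers $2^m\min\{K_m,r\}$ for $m\in\mathcal C$. If $m$ is the highest level whose number is nonzero, then that number is at least $2^m$. Since $r\le k$ and the levels are $\log k+1$ apart, the others sum to at most $2^m$. Thus the maximum is at least half the sum, and
$$\mathbb E\,u(A_v)\ge\frac1{16pN}\sum_{m\in\mathcal C}2^m\,\mathbb E\min\{K_m,r\}. \tag{3}$$

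It remains to estimate $K_m$. A slot with attached set $R$ is hit with probability
$$\mathbb E\big[1-(1-1/N)^{|R\cap X_m|}\big]\ge\tfrac12\,\mathbb E\min\{1,|R\cap X_m|/N\}\ge\tfrac p2f_{v,m}(X_m).$$
The last step holds because $\min\{1,|R\cap X_m|/N\}$ is subadditive in $R$.

Given their sets $R$ and $R'$, two slots of menu $m$ are both missed with probability
$$\prod_{s\in X_m}\Big(1-\frac{\mathbf 1[s\in R]+\mathbf 1[s\in R']}{N}\Big),$$
which is at most the product of their probabilities of being missed. Since $R$ and $R'$ are independent, the hits have covariance at most zero. As $pN\le r$, Lemma 3.2 gives $\mathbb E\min\{K_m,r\}\ge pNf_{v,m}(X_m)/6$. Substituting in (3) completes the proof. □

**The relaxation.** Let $\varepsilon=\varepsilon_0/(nk^2)$ for a sufficiently small absolute constant $\varepsilon_0\le1/200$. Draw polynomially many samples of every set $\hat R_{v,m}$, at every scale. Write $\tilde{\mathbb E}$ for the sample average, and $\tilde f_{v,m}$ for the resulting estimate of $f_{v,m}$. With probability at least $1/2$, all estimates are within $\varepsilon$ of the truth on all $2^n$ sets. The next two lemmas assume this event.

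For each scale, let $\mathrm{LP}_{p,N}$ be the maximum of $\sum_{v,m}2^my_{v,m}$ over $x_{s,m},y_{v,m}\in[0,1]$, subject to
$$\sum_mx_{s,m}\le1\quad(s\in V),\qquad\sum_{s,m}x_{s,m}\le B,$$
$$\tilde{\mathbb E}\min\Big\{y_{v,m},\ \frac1N\sum_{s\in\hat R_{v,m}}\min\{x_{s,m},y_{v,m}\}\Big\}\ge\frac{y_{v,m}}{10}\qquad\text{for all }v,m. \tag{4}$$
With an auxiliary variable for each minimum, this is a linear program of polynomial size.

Messages that arrive with very small probability are handled separately. Let $\sigma_1$ be the objective obtained by replacing $u(A)$ with $\max_{i\in A}u(\{i\})$, and let $\mathrm{OPT}_1$ be its optimum. Clearly $\sigma_1\le\sigma$. As a function of the chosen (node, message) pairs, $\sigma_1$ is monotone and submodular, and the feasible seedings form a matroid. Hence greedy with simulated values obtains $\Omega(\mathrm{OPT}_1)$ in expectation [12, 14].

**Lemma 5.4.** $\mathrm{OPT}\le2\,\mathrm{OPT}_1+8\sum_{(p,N)}\mathrm{LP}_{p,N}$.

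*Proof.* Let $S^*$ be an optimal seeding. Fix a user $v$ and let $a_i$ be the probability that she receives message $i$. Messages spread independently, so her expected utility is $U(a)$. We split the messages into groups and apply (1).

First consider the messages with $a_i<2^{-\lceil\log k\rceil}$. They contribute at most $\sum a_iu(\{i\})$, and their probabilities sum to at most 1. Thus any subset $I$ of them meets $A_v$ with probability at least $\frac12\sum_{i\in I}a_i$. Apply this to those with $u(\{i\})>\theta$ and integrate over $\theta$. The contribution of the group is then at most $2\,\mathbb E\max_{i\in A_v}u(\{i\})$. Summed over the users, this is at most $2\,\mathrm{OPT}_1$.

Next fix $p$, and let $i_1<\dots<i_\ell$ be the messages with $p\le a_i<2p$. For each power of two $N\le\ell$, form a group from the messages $i_j$ with $N\le j<2N$. This group contributes at most $2H_N$, where
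$$H_N=h_{p,N}(i_N).$$
Call $N$ *good* if $N=1$ or $H_{N/2}\le2H_N$. The terms that are not good sum to at most half of $\sum_NH_N$. So the groups for this $p$ contribute at most $4\sum_{N\text{ good}}H_N$.

Now fix a scale $(p,N)$. Let $X_m$ be the union of the sets $S_i^*$ over the messages of level $m$, and let $x_{s,m}=\mathbf 1[s\in X_m]$. This satisfies the first two constraints of the program.

Consider a user $v$ for whom $N$ is good and $H_N>0$. If $N\ge2$, then for $N/2\le j\le N$,
$$H_N\le h_{p,N}(i_j)\le h_{p,N}(i_{N/2})\le2H_{N/2}\le4H_N.$$
These messages therefore lie in at most three levels. So some level $m$ with $2^m\ge H_N/2$ contains a set $I$ of them with $N/6\le|I|\le N$. If $N=1$, the same holds with $I=\{i_1\}$.

Every $i\in I$ satisfies $i\le\tau_m$ and $a_i\ge p$. By the ordering, $R_{v,\tau_m}$ meets $S_i^*$ with probability at least $p$. Hence $\hat R_{v,m}$ meets it with probability at least $1-1/e$. The sets $S_i^*$ for $i\in I$ are disjoint subsets of $X_m$, and there are at most $N$ of them. Therefore $f_{v,m}(X_m)\ge(1-1/e)/6>0.105$, and $y_{v,m}=1$ satisfies (4).

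Set all other $y$ variables to zero. This shows that $\mathrm{LP}_{p,N}$ is at least half the sum of $H_N$ over the users for whom $N$ is good. Summing over the scales proves the lemma. □

**Rounding.** The program may credit one user at many levels, whereas Lemma 5.3 adds up only levels that are far apart. We therefore keep about one level in $t$, and multiply its seeding probabilities by $t$. Few values of $t$ are needed. Let $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $J=O(\log^*k)$ be the first index with $t_J\ge\log k+1$.

> **Algorithm 1: Rounding at scale $(p,N)$**
>
> 1. Compute an optimal solution $(x,y)$ of the linear program.
> 2. Choose $j\in\{0,\dots,J\}$ uniformly, and set $t=t_j$.
> 3. Select each level independently with probability $1/(8t)$.
> 4. For each selected level $m$, put each node $s$ in $Y_m$ independently with probability $\min\{1,tx_{s,m}\}$. For the other levels, let $Y_m=\emptyset$.
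> 5. Let $X_m$ consist of the nodes of $Y_m$ that lie in no other $Y_{m'}$.
> 6. Return the menu seeding of the sets $X_m$.

**Lemma 5.5.** *The output $S$ of Algorithm 1 satisfies $\mathbb E|S|\le B$ and*
$$\mathbb E\,\sigma(S)\ge\frac1{96}\left(\frac{\mathrm{LP}_{p,N}}{768(J+1)}-2\varepsilon nk\cdot\mathrm{OPT}\right).$$

*Proof.* We have $\Pr[s\in Y_m]\le x_{s,m}/8$, which gives the bound on the size.

Put the pair $(v,m)$ in class $j<J$ if $1/t_{j+1}<y_{v,m}\le1/t_j$, and in class $J$ if $y_{v,m}\le1/t_J$. For a user $v$ and a class $j<J$ that contains some of her pairs, let $m^*$ be her highest level in the class. Discard her pairs in this class with $m<m^*-t_j$. Their contribution to the objective is at most
$$\sum_{m<m^*-t_j}2^m\le2^{m^*-t_j}<2^{m^*}y_{v,m^*}.$$
Thus the retained pairs carry at least half of $\mathrm{LP}_{p,N}$.

Fix the choice of $j$, and a retained pair $(v,m)$ of class $j$. Write $y=y_{v,m}$, and condition on $m$ being selected. Lemma 3.2, the inequality $ty\le1$ and constraint (4) give
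$$\mathbb E\,\tilde f_{v,m}(Y_m)\ge\frac13\,\tilde{\mathbb E}\min\Big\{1,\frac1N\sum_{s\in\hat R_{v,m}}\min\{1,tx_{s,m}\}\Big\}\ge\frac{ty}{30}.$$

Call a level *isolated* if it is selected and no other selected level is within distance $t$ of it. Condition also on $Y_m$. Then $m$ fails to be isolated with probability at most $1/4$, and a given node of $Y_m$ lies in another $Y_{m'}$ with probability at most $1/8$.

For each sampled set $\hat R$, fix $\min\{N,|\hat R\cap Y_m|\}$ nodes of $\hat R\cap Y_m$. For each of these nodes, with probability at least $5/8$ the level is isolated and the node belongs to $X_m$. Removing the conditioning on $Y_m$ and on the selection of $m$, we obtain
$$\mathbb E\big[\mathbf 1[m\text{ is isolated}]\cdot\tilde f_{v,m}(X_m)\big]\ge\frac1{8t}\cdot\frac58\cdot\frac{ty}{30}=\frac y{384}. \tag{5}$$

Let $\mathcal C_v$ be the set of isolated levels $m$ for which $(v,m)$ is retained and in class $j$. If $j<J$, these levels lie within distance $t$ of each other, so there is at most one. If $j=J$, any two differ by more than $t_J\ge\log k+1$. In both cases Lemma 5.3 applies to $\mathcal C_v$ once steps 2–5 are fixed.

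Multiply (5) by $2^m$, sum over the retained pairs of class $j$, and average over $j$. Replacing $\tilde f$ by $f$ costs at most $\varepsilon\sum_{v,m}2^m\le2\varepsilon n\,u([k])\le2\varepsilon nk\cdot\mathrm{OPT}$. This gives the stated bound. □

*Proof of Theorem 5.2.* With probability $1/2$ run greedy on $\sigma_1$, and otherwise run Algorithm 1 at a uniformly random scale. The expected size is at most $B$. By Lemmas 5.4 and 5.5, the expected value is at least
$$\Omega\!\left(\frac{\mathrm{OPT}}{\log^2k\,\log^*k}\right)-O\!\left(\frac{\varepsilon_0\,\mathrm{OPT}}{k}\right).$$
For small enough $\varepsilon_0$, the second term is at most half the first. Lemma 4.2 completes the proof. □

## 6 LOWER BOUNDS

In this section $k$ is fixed and sufficiently large, and $\Omega(\cdot)$ hides absolute constants. Our constructions use special values of $k$. Other values are obtained by adding messages that do not affect any utility.

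### 6.1 A general reduction

A Label Cover instance is a bipartite graph with sides $X$ and $Z$, with a map $\pi_e:\Sigma\to\Gamma$ on every edge. A labeling $L$ satisfies the edge $e=(x,z)$ if $\pi_e(L(x))=L(z)$. The instance is *$\delta$-smooth* if, for every $x\in X$ and distinct $\alpha,\alpha'\in\Sigma$, at most a $\delta$ fraction of the edges at $x$ have $\pi_e(\alpha)=\pi_e(\alpha')$.

**Theorem 6.1 (Khot [15]).** *For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following is NP-hard. Given a biregular $\delta$-smooth instance, distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a $\delta$ fraction.*

A *template* is a finite set of user types, described by rational numbers. Type $t$ has a weight $w_t>0$, a complement-free utility $u_t$ with extension $U_t$, a probability $p_t$, and a distribution $\mathcal D_t$ over subsets of $[k]$. Let $\mu_{t,i}=\Pr_{W\sim\mathcal D_t}[i\in W]$. The template is *uniform* if, for each $t$, this probability does not depend on $i$. For $\lambda\in\mathbb R_{\ge0}^k$ put
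$$\bar\lambda=\frac1k\sum_j\lambda_j,\qquad a_j^{t,\lambda}=p_t\min\{1,\mu_{t,j}\lambda_j\}.$$

The next lemma says that it is hard to tell whether messages can be delivered in the bundles of $\mathcal D_t$, or only independently of each other.

**Lemma 6.2.** *Suppose that a template and numbers $c,s>0$ satisfy*
$$\sum_tw_t\,\mathbb E_{W\sim\mathcal D_t}U_t(p_t\mathbf 1_W)\ge c,\qquad\sum_tw_tU_t(a^{t,\lambda})\le s(1+\bar\lambda)\ \text{ for all }\lambda. \tag{6}$$
*Then it is NP-hard to approximate $k$-UBIM within any factor below $c/(3s)$, on instances in which every utility is one of the $u_t$. If the template is uniform, this holds even when all messages have the same edge probabilities.*

*Proof.* Scale the weights, $c$ and $s$ so that $\sum_tw_t=1$. We use constants $D,K,\delta,Q$, chosen at the end.

*Construction.* Given an instance from Theorem 6.1, create a *source* node $(x,\alpha,i)$ for every $x\in X$, $\alpha\in\Sigma$ and $i\in[k]$. Set $B=k|X|$. A random *gadget* is generated as follows.

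1. Choose a *site*, which consists of a uniform $z\in Z$ and $D$ independent uniform edges $e_r=(x_r,z)$, $r\in[D]$.
2. Choose a type $t$ with probability $w_t$.
3. For every $\zeta\in\Gamma$ draw $W_\zeta\sim\mathcal D_t$, and for every $i\in[k]$ draw a uniform index $r(\zeta,i)\in[D]$. All these choices are independent.
4. Create a *gate* node. Call a triple $(r,\alpha,i)$ *attached* if $i\in W_\zeta$ and $r(\zeta,i)=r$, where $\zeta=\pi_{e_r}(\alpha)$. For each attached triple, add an edge from $(x_r,\alpha,i)$ to the gate.
5. Create $Q$ *leaves* with utility $u_t$. Add an edge from the gate to each leaf, with probability $p_t$ for all messages.

If the template is uniform, the edges of step 4 have probability 1 for all messages. Otherwise they have probability 1 for message $i$ and 0 for the rest. Sources and gates are given any one of the utilities $u_t$.

The network contains copies of all possible gadgets, in proportion to their probabilities. These probabilities have a polynomially bounded common denominator, so the network has polynomial size. We divide all values by the number of leaves.

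*Completeness.* Suppose that $L$ satisfies all edges. Seed every source $(x,L(x),i)$ with message $i$. Each gate receives exactly $W_{L(z)}$, so the value is at least $c$.

*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and fix a feasible seeding. For now, count only the leaves, and ignore the seeds placed inside gadgets. Let $L_x$ be the set of labels $\alpha$ for which some source $(x,\alpha,i)$ is seeded. The average size of $L_x$ is at most $k$.

Call a site *good* if $|L_{x_r}|\le K$ for all $r$, and the map $(r,\alpha)\mapsto\pi_{e_r}(\alpha)$ is injective on the pairs with $\alpha\in L_{x_r}$. There are three ways to fail.

- Some list has more than $K$ labels. This has probability at most $Dk/K$.
- Two labels in one list of size at most $K$ collide. By smoothness, this has probability at most $K^2\delta$ for each $r$.
- Labels from two lists of size at most $K$ collide. This has probability at most $K^2\delta$ for each pair $r\ne r'$. To see this, label every $x$ with a random member of $L_x$. Label every $z$ by choosing a random edge at $z$ and projecting a random member of the list at its other end. Use arbitrary labels where a list is empty. The expected satisfied fraction is at least the collision probability divided by $K^2$.

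So a site fails to be good with probability at most $Dk/K+D^2K^2\delta$.

Call $(r,\alpha,i)$ a *candidate* of the site if $(x_r,\alpha,i)$ is seeded. Let $D\lambda_j$ be the number of candidates seeded with message $j$. The vector $\lambda$ depends on the site but not on the type, and the budget gives $\mathbb E\,\bar\lambda\le1$.

Fix a good site and a type $t$, and group the candidates by $\pi_{e_r}(\alpha)$. Different groups are attached independently. The members of a group share $r$ and $\alpha$, so a group has $g\le k$ members, with distinct values of $i$. Each is attached with probability $\mu_{t,i}/D$, and any two are both attached with probability at most $1/D^2$.

Compare this with the experiment in which all candidates are attached independently, with the same probabilities. In both experiments, the probability that a candidate is the only attached member of its group is between $\mu_{t,i}/D-g/D^2$ and $\mu_{t,i}/D$. In both, the probability that two or more members are attached is at most $g^2/(2D^2)$. Hence the total variation distance is at most $2g^2/D^2$ for one group. Over all groups it is at most $2k^2\bar\lambda/D$.

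In the independent experiment, different messages reach a leaf independently, and message $j$ does so with probability at most $a_j^{t,\lambda}$. For a uniform template this holds because $\mu_{t,i}=\mu_{t,j}$. Otherwise it holds because only candidates with $i=j$ transmit $j$.

Let $M=\max_tu_t([k])$. By (6), the value counted so far is at most
$$2s+M\big(2k^2/D+Dk/K+D^2K^2\delta\big).$$
Choose $D$, then $K$, then $\delta$, so that the second term is at most $s/2$. The gates add at most $M/Q$, which is at most $s/4$ for large $Q$. It remains to count the sources and the at most $B$ gadgets that contain a seed. After replicating all gadgets polynomially many times, these add at most $s/4$. The total is at most $3s$. □

### 6.2 Ordered messages and a common utility

The algorithm of Section 5.2 loses a factor of $\log^2k$ by working at one scale. We now construct a utility for which almost all of this loss is unavoidable.

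**Theorem 6.3.** *It is NP-hard to approximate $k$-UBIM within a factor $\Omega((\log k/\log\log k)^2)$, even when the utility is common and all messages have the same edge probabilities.*

*Proof.* Let $g\ge2$ be a power of two, and put $R=g^2$, $q=R^{9g}$ and $k=q^2$. Then $g=\Theta(\log k/\log\log k)$. There are $R$ types $t=(a,b)\in[g]^2$. Define
$$r_t=R^{3(g+a)},\qquad N_t=R^{3(2g+b)},\qquad L_t=R^{2a-b},$$
and set $d_t=L_t/r_t$, $p_t=r_t/N_t$ and $w_t=1/L_t$.

Identify the messages with the plane $\mathbb F_q^2$, and give each type its own direction. Cut every line in the direction of $t$ into *blocks* of size $N_t$, which divides $q$. The blocks of one type partition the messages, and blocks of different types share at most one message. Let $\mathcal D_t$ be uniform over the blocks of type $t$, so that $\mu_{t,i}=N_t/k$. All types have the utility
$$u(A)=\max_t\ \max_{W\text{ of type }t}\ d_t\min\{r_t,|A\cap W|\}.$$
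By Lemma 3.2, $U(p_t\mathbf 1_W)\ge L_t/3$ for every block $W$ of type $t$. So we may take $c=R/3$.

Fix $\lambda$ and a type $t$. For a block $W$ of type $t'$, let
$$\nu_W=\sum_{j\in W}a_j^{t,\lambda}\le\min\{p_tN_{t'},\ r_t\bar\lambda\}.$$
There are at most $Rk$ blocks, so Lemma 3.3 gives
$$U(a^{t,\lambda})\le\max_{t'}\ \max_{W\text{ of type }t'}\min\{L_{t'},2d_{t'}\nu_W\}+\big(\max_{t'}d_{t'}\big)\log(Rk+1). \tag{7}$$
We divide by $L_t$ and bound three contributions.

*The last term of (7).* We have $d_{t'}/L_t\le R^{-2g-4}$ and $\log(Rk+1)\le(18g+2)\log R$. So this term contributes at most $1/R$.

*Blocks of another type.* Let $t'=(a+\Delta_a,b+\Delta_b)\ne t$. Since $L_t=d_tr_t=d_tp_tN_t$, such a block contributes at most
$$2\min\Big\{\frac{L_{t'}}{L_t},\ \frac{d_{t'}N_{t'}}{d_tN_t},\ \bar\lambda\,\frac{d_{t'}}{d_t}\Big\}=2\min\big\{R^{2\Delta_a-\Delta_b},\ R^{2\Delta_b-\Delta_a},\ \bar\lambda R^{-\Delta_a-\Delta_b}\big\}.$$
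The three exponents are integers that sum to zero, and they are not all zero. One of them is therefore at most $-1$, and the contribution is at most $2(1+\bar\lambda)/R$.

*Blocks of the same type.* Let $W_t$ be a block of type $t$ that maximizes $\nu_W$. Its contribution is at most
$$2\sum_{j\in W_t}\min\{1/N_t,\ \lambda_j/k\}.$$
We sum this over $t$. The messages that lie in exactly one of the blocks $W_t$ give at most $2\bar\lambda$. Each $W_t$ shares fewer than $R$ messages with the others, and $N_t\ge R^2$, so the shared messages give at most 2.

Summing all three contributions over the $R$ types shows that (6) holds with $s=5$. The template is uniform, and Lemma 6.2 gives hardness for every factor below $g^2/45$. □

### 6.3 User-dependent utilities

**Theorem 6.4.** *It is NP-hard to approximate $k$-UBIM with user-dependent utilities within a factor $\Omega(\sqrt{k/\log k})$, even when every edge has probability 1 for every message.*

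*Proof.* Let $\ell=M\lceil\log(M+1)\rceil$ and $k=M\ell$. Take one type for every ordered partition of $[k]$ into $M$ blocks of size $\ell$, with equal weights that sum to 1. Let $u_t(A)$ be the size of the largest intersection of $A$ with a block of $t$. Let $p_t=1$, and let $\mathcal D_t$ be uniform over the blocks of $t$. The template is uniform, and $c=\ell$.

The vector $a^{t,\lambda}$ does not depend on $t$, and its coordinates sum to at most $\ell\bar\lambda$. For a fixed set $A$ and a random type, Lemma 3.3 gives $\mathbb E_t\,u_t(A)\le2|A|/M+\log(M+1)$. Averaging over $A$ shows that (6) holds with $s=2\ell/M$. Lemma 6.2 gives the factor $M/6=\Omega(\sqrt{k/\log k})$. □

### 6.4 Unordered messages

**Theorem 6.5.** *It is NP-hard to approximate $k$-UBIM with a common utility and arbitrary edge probabilities within a factor $\Omega((k/\log k)^{1/3})$.*

*Proof.* Let $M\ge2$, $\beta=\lceil\log M\rceil$, $\ell=M\beta$ and $k=M^2\ell$. Note that $k\le M^4$. Take $k$ types, each of weight $1/k$. Independently for each type $t$, choose $M$ disj.oint blocks of size $\ell$ uniformly at random, and let $V_t$ be their union. We claim that with positive probability both of the following hold.

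(a) Every block of a type other than $t$ has at most $13\beta$ messages in $V_t$.

(b) For every $T\subseteq[k]$ and every choice of one block $W_t$ per type, $\sum_t|T\cap W_t|\le2\ell|T|+3k\beta$.

Indeed, (a) concerns at most $k^2M\le2^{9\beta}$ variables, each $\beta$-light. Property (b) concerns at most $2^{k(1+\beta)}$ variables, each $\ell|T|$-light. By Lemma 3.3, each property fails with probability at most $1/4$.

Fix such blocks. Let $u(A)$ be the size of the largest intersection of $A$ with any of the $kM$ blocks. Let $p_t=1$, and let $\mathcal D_t$ be uniform over the blocks of $t$. Then $c=\ell$.

Put $\xi_j=\min\{1,\lambda_j/M\}$, so that $a^{t,\lambda}$ equals $\xi$ on $V_t$ and zero elsewhere. Let $W_t$ be the block of type $t$ with the largest sum $\xi(W_t)$. By (a) and Lemma 3.3,
$$U(a^{t,\lambda})\le2\xi(W_t)+26\beta+\log(kM+1).$$
Averaging (b) over a random set $T$ with marginals $\xi$ gives $\frac1k\sum_t\xi(W_t)\le2\beta\bar\lambda+3\beta$. Hence (6) holds with $s=O(\beta)$, and Lemma 6.2 gives a factor $\Omega(M)$. □

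We can reach the exponent $1/2$ by using the rule that a node is seeded with at most one message. The UGC [16] states that for every $\eta>0$ there is $\Lambda$ for which the following is NP-hard: given a Label Cover instance whose maps are permutations of $[\Lambda]$, distinguish satisfiability of a $1-\eta$ fraction of the edges from satisfiability of at most an $\eta$ fraction.

For $y\in\mathbb Z_q^\Lambda$, a *$\rho$-noisy copy* keeps each coordinate independently with probability $\rho$, and otherwise resamples it uniformly. Let $T_\rho g(y)$ be the expectation of $g$ on such a copy. Write $\mathrm{Inf}_i^{\le d}(g)$ for the sum of the squared magnitudes of the Fourier coefficients whose support contains $i$ and has size at most $d$. It is convex in $g$. For a $[0,1]$-valued function it is at most 1, and its sum over $i$ is at most $d$.

**Theorem 6.6 (Dinur, Mossel and Regev [9]).** *For all $q\ge2$, $\rho\in(0,1)$ and $\epsilon>0$ there are $d$ and $\delta>0$ with the following property. Let $f,g:\mathbb Z_q^\Lambda\to[0,1]$, where $\mathrm{Inf}_i^{\le d}(g)<\delta$ for all $i$. Then*
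$$\mathbb E[f\cdot T_\rho g]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\epsilon.$$

In [9] the first term is the joint probability of two $\rho$-correlated Gaussian half-spaces of measures $\mathbb Ef$ and $\mathbb Eg$. Gaussian hypercontractivity bounds it by the expression above.

**Theorem 6.7.** *Under the UGC, it is NP-hard to approximate $k$-UBIM with a common utility and arbitrary edge probabilities within a factor $\Omega(\sqrt k/\log^2k)$.*

*Proof.* Let $q\ge4$ be a power of two, and let $\rho=1/\log q$. The $k=q^2$ messages are the pairs $(b,\alpha)\in[q]\times\mathbb Z_q$, and
$$u(A)=\max_b|\{\alpha:(b,\alpha)\in A\}|.$$
Take $d$ and $\delta$ from Theorem 6.6 with $\epsilon=q^{-3}$. Start from a Unique Games instance with $\eta\le\min\{1/2,\ \delta^2/(4dq^2)\}$ and $\Lambda\ge3$.

*Construction.* Let $[y]$ be the orbit of $y\in\mathbb Z_q^\Lambda$ under adding the same value to all coordinates. The map $\chi(y)=y_1+y_2-y_3$ is a bijection from each orbit to $\mathbb Z_q$. Create a source $(b,x,O)$ for every $b\in[q]$, $x\in X$ and orbit $O$. The budget is the number of sources.

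A random user does the following independently for each $b\in[q]$. She picks the endpoint $z\in Z$ of a uniform edge, and a uniform $y\in\mathbb Z_q^\Lambda$. She then makes $q$ independent *trials*. A trial picks a uniform edge $e=(x,z)$ at $z$ and a $\rho$-noisy copy $y'$ of $y\circ\pi_e$. It lets the source $(b,x,[y'])$ transmit the message $(b,\chi(y'))$ to her with probability 1. All other transmission probabilities are zero.

The network contains users in proportion to their probabilities. We round these proportions with inverse polynomial precision, and divide values by the number of users. With polynomially many users, the rounding, the sources and the directly seeded users together change any value by at most 1.

A seeding defines sets $G_{b,x}\subseteq\mathbb Z_q^\Lambda$, where $y'\in G_{b,x}$ if the source $(b,x,[y'])$ is seeded with $(b,\chi(y'))$. A trial delivers its message exactly when $y'\in G_{b,x}$. The sets that arise in this way are those with at most one point in each orbit. In particular, they have density at most $1/q$.

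*Completeness.* Let $L$ satisfy at least half of the edges, and take $G_{b,x}=\{y':y'_{L(x)}=0\}$. With probability at least $1/2$, some $b$ has $y_{L(z)}=0$. Consider the first such $b$. Its vertex $z$ still has the original distribution, so the fraction $\theta$ of satisfied edges at $z$ has mean at least $1/2$.

Suppose that a trial picks a satisfied edge, keeps coordinate $L(x)$, and resamples one of the first three coordinates other than $L(x)$. It then delivers $(b,\alpha)$ for a uniform $\alpha$. Thus each trial delivers any given $(b,\alpha)$ with probability at least $\theta\rho/(2q)$, and the $q$ trials deliver it with probability at least $\theta\rho/4$. The expected utility is at least $q\rho/16$.

*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix $b$, and define
$$g_z(y)=\Pr_{e=(x,z)}[\,y\circ\pi_e\in G_{b,x}\,].$$
Then $\mathbb Eg_z\le1/q$. Given $z$ and $y$, each trial succeeds with probability $T_\rho g_z(y)$.

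Call $z$ *bad* if $\mathrm{Inf}_i^{\le d}(g_z)\ge\delta$ for some $i$, and in that case label $z$ with such an $i$. By convexity, on at least a $\delta/2$ fraction of the edges at $z$, coordinate $\pi_e^{-1}(i)$ has low-degree influence at least $\delta/2$ on the indicator of $G_{b,x}$. Each $x$ has at most $2d/\delta$ such coordinates, and we label it with a random one. In expectation this satisfies at least a $\delta^2/(4d)$ fraction of the edges at bad vertices. Hence $z$ is bad with probability at most $4d\eta/\delta^2\le q^{-2}$.

If $z$ is not bad, let $\nu$ be the density of the set $\{y:T_\rho g_z(y)>10/q\}$. If $\nu\ge q^{-2}$, then Theorem 6.6 applied to its indicator gives
$$10\nu/q\le(\nu/q)^{1/(1+\rho)}+q^{-3}\le(q^{3\rho}+1)\,\nu/q=9\nu/q,$$
a contradiction. So $\nu<q^{-2}$.

Consequently, with probability at least $1-2/q$, the conditional expected number of successful trials is at most 10 for every $b$. By Lemma 3.3 and the bound $u\le q$, the expected utility is at most $22+\log(q+1)$. The two cases differ by a factor $\Omega(q/\log^2q)$. □

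## 7 CONCLUSION & FUTURE WORK

We studied UBIM with many messages, under the assumption that combining messages neither reduces their utility nor raises it above the sum. With a common utility and messages ordered by virality, the best polynomial time factor is $(\log k)^{2\pm o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With user-dependent utilities it is $k^{1/2\pm o(1)}$. The same holds for a common utility and unordered messages if the UGC is also assumed.

Several questions remain. Our bounds for the ordered case differ by a factor of $O((\log\log k)^2\log^*k)$, and we have not optimized the constants. It would be interesting to prove Theorem 6.7 without the UGC. Finally, we compute menus by exhaustive search over the utility table. Finding succinct classes of utilities whose menus can be computed in time polynomial in $k$ would extend the algorithm to much larger collections of messages.
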